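# A Short Proof of Weak Convergence of an Implicit Method for Mixed Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Yang, and He (2001) proposed an inexact implicit method for the mixed variational inequality given by a monotone operator $T$ and a proper, convex, lower semicontinuous function $\varphi$. Lu, Xu, and Yin (2010) showed that, for a solvable problem in a Hilbert space, the iterates converge weakly to a solution if $T$ is weak-to-strong continuous. We give a short, self-contained proof based on one inequality with two free points. The proof needs only hemicontinuity of $T$ in place of weak-to-strong continuity. An example shows that hemicontinuity cannot simply be omitted.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $\varphi:H\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous, and $T:H\to H$ is *monotone*:

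$$\langle Tx-Ty,x-y\rangle\ge0,\quad x,y\in H.\tag{1.1}$$

We write $S$ for the set of solutions $x$ of the *mixed monotone variational inequality* (MMVI)

$$\varphi(x)\le\varphi(v)+\langle Tx,v-x\rangle,\quad\forall v\in H.\tag{1.2}$$

Since $\varphi$ is proper, it is finite on $S$. For $\rho>0$, the *resolvent* $J_\rho=(I+\rho\,\partial\varphi)^{-1}$ is single-valued and defined on all of $H$ (see [1]). By the definition of the subdifferential, $p=J_\rho z$ means that

$$\varphi(p)+\rho^{-1}\langle z-p,v-p\rangle\le\varphi(v),\quad\forall v\in H.\tag{1.3}$$

We call $T$

(i) *weak-to-strong continuous* if $x^k\rightharpoonup x$ implies $\|Tx^k-Tx\|\to0$, where $\rightharpoonup$ denotes weak convergence;

(ii) *hemicontinuous* if $t\mapsto\langle T(x+th),h\rangle$ is continuous on $\mathbb R$ for all $x,h\in H$.

Property (i) implies norm continuity, and hence (ii). In infinite dimensions even the identity fails (i).

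Wang, Yang, and He [2] introduced an inexact implicit method for (1.2). Lu, Xu, and Yin [3, Theorem 2.3] used the estimates of [2] to prove its weak convergence when $S\neq\emptyset$ and (i) holds, and they left open what happens without (i). We prove the same conclusion when $S\neq\emptyset$ and (ii) holds, using no result of [2] or [3]. Only two facts are taken for granted: bounded sequences in a Hilbert space have weakly convergent subsequences, and $\varphi$ is weakly lower semicontinuous.

## 2. Convergence of the Implicit Method

Fix $\gamma\in(0,2)$ and summable sequences $\{\tau_k\}$ and $\{\pi_k\}$ in $[0,\infty)$. Let the parameters $\rho_k>0$ satisfy

$$\frac{\rho_k}{1+\tau_k}\le\rho_{k+1}\le(1+\tau_k)\rho_k.\tag{2.1}$$

Then $|\log\rho_{k+1}-\log\rho_k|\le\tau_k$, so $\rho_k$ tends to a limit $\rho\in(0,\infty)$.

Starting from any $u^0\in H$, the method of [2] (see also [4]) computes

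$$v^k=J_{\rho_k}(u^k-\rho_kTu^k),\qquad e^k=u^k-v^k,\tag{2.2}$$

and then finds $u^{k+1}$ with

$$u^{k+1}+\rho_kTu^{k+1}=u^k+\rho_kTu^k-\gamma e^k+\theta_k,\qquad\|\theta_k\|\le\pi_k.\tag{2.3}$$

In [2, 3] the error must obey $\|\theta_k\|\le\delta_k$ for a certain $\delta_k\le\pi_k$ depending on $e^k$. Every sequence considered there therefore satisfies (2.3).

For $T=0$ and $\gamma=1$, this is Rockafellar's proximal point algorithm [5], so Güler's example [6] rules out norm convergence in general. For general $T$, it is a relaxed and inexact Douglas–Rachford iteration [7, 8] with a variable parameter.

*Remark 2.1.* Apart from [2, 3], the closest work concerns Douglas–Rachford splitting for two maximal monotone operators. For $\gamma=1$ and constant $\rho_k$, Svaiter [9] proved weak convergence of $\{u^k\}$, allowing summable errors. Further proofs for the exact iteration were given by Bauschke [10], Bauschke and Moursi [11], and Svaiter [12]. Relaxation is treated in [13, Theorem 6.2]. Lorenz and Tran-Dinh [14] allow variable $\rho_k$ when $\gamma=1$ and $\theta_k=0$; see also [15]. In these cases, then, weak-to-strong continuity is already known to be unnecessary.

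The proofs in [9, 10, 12, 14] first control the iterates and then identify their weak cluster points by a separate closedness theorem for several operators, such as [16, Corollary 3]. Here the following inequality does both jobs.

**Proposition 2.2.** *For all $y,v\in H$ and $k\ge0$,*

$$\varphi(v^k)+\langle Ty,v^k-y\rangle+\langle Tu^k,y-v\rangle\le\varphi(v)+\rho_k^{-1}\big\langle e^k,\;v^k-v+\rho_k(Tu^k-Ty)\big\rangle.\tag{2.4}$$

*Proof.* Since $u^k=v^k+e^k$, (1.3) and (1.1) give, respectively,

$$\begin{aligned}\varphi(v^k)+\langle Tu^k,v^k-v\rangle&\le\varphi(v)+\rho_k^{-1}\langle e^k,v^k-v\rangle,\\ \langle Ty-Tu^k,v^k-y\rangle&\le\langle e^k,Tu^k-Ty\rangle.\end{aligned}$$

Their sum is (2.4). □

The product $\langle Tu^k,v^k\rangle$, which cannot be passed to a weak limit, has cancelled. This is why we will not need strong convergence of $Tu^k$.

**Theorem 2.3.** *Let $T:H\to H$ be monotone and hemicontinuous (for instance, monotone and weak-to-strong continuous), and let $S\ne\emptyset$. If $\{u^k\}$ satisfies (2.1)–(2.3), then there is $x\in S$ such that $u^k\rightharpoonup x$ and $Tu^k\rightharpoonup Tx$.*

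The hypothesis $S\neq\emptyset$ is tacit in [3, Theorem 2.3] and is plainly necessary.

*Proof.* **Step 1: the iterates are bounded and $e^k\to0$.** Fix $x\in S$ and put

$$d^k=d^k(x)=u^k-x+\rho_k(Tu^k-Tx),\qquad r_k=\|d^k\|.$$

Taking $y=v=x$ in (2.4) and using (1.2) at the point $v^k$, we get $\langle e^k,d^k-e^k\rangle\ge0$. Hence

$$\|d^k-\gamma e^k\|^2\le r_k^2-\gamma(2-\gamma)\|e^k\|^2.\tag{2.5}$$

Let $a=u^{k+1}-x$ and $b=Tu^{k+1}-Tx$. By monotonicity, all three terms in

$$r_{k+1}^2=\|a\|^2+2\rho_{k+1}\langle a,b\rangle+\rho_{k+1}^2\|b\|^2\tag{2.6}$$

are nonnegative, so (2.1) gives $r_{k+1}\le(1+\tau_k)\|a+\rho_kb\|$. By (2.3), $a+\rho_kb=d^k-\gamma e^k+\theta_k$. Therefore

$$\frac{r_{k+1}}{1+\tau_k}-\pi_k\le\|d^k-\gamma e^k\|\le r_k.\tag{2.7}$$

The products $P_k=\prod_{j<k}(1+\tau_j)\ge1$ converge, and by (2.7) the nonnegative sequence $r_k/P_k+\sum_{j\ge k}\pi_j$ is nonincreasing. Thus $r_k$ has a finite limit $\ell(x)$. By (2.7), $\|d^k-\gamma e^k\|$ has the same limit, so (2.5) forces $e^k\to0$. By (2.6) and $\rho_k\to\rho>0$, the sequence $\{(u^k,Tu^k)\}$ is bounded.

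**Step 2: weak cluster points are solutions.** Suppose that $(u^k,Tu^k)\rightharpoonup(x,w)$ along a subsequence. By Step 1, $v^k\rightharpoonup x$ along this subsequence, and the last term of (2.4) tends to zero. Hence

$$\varphi(x)+\langle Ty,x-y\rangle+\langle w,y-v\rangle\le\varphi(v),\quad\forall y,v\in H.\tag{2.8}$$

In particular, $\varphi(x)$ is finite. Taking $v=x$ and $y=x+th$ with $t>0$ gives $\langle T(x+th)-w,h\rangle\ge0$ for all $h\in H$. Letting $t\downarrow0$, we obtain $w=Tx$. Now (2.8) with $y=x$ is (1.2), so $x\in S$.

**Step 3: there is only one weak cluster point.** Let $(x,Tx)$ and $(x',Tx')$ be weak cluster points of $\{(u^k,Tu^k)\}$. In norm,

$$d^k(x')-d^k(x)\to c:=x-x'+\rho(Tx-Tx').$$

Since $d^k(x)\rightharpoonup0$ along a subsequence, expanding $\|d^k(x')\|^2$ along it gives

$$\ell(x')^2=\ell(x)^2+\|c\|^2.$$

The same holds with $x$ and $x'$ exchanged, so $c=0$. By monotonicity, $\|x-x'\|^2\le\langle c,x-x'\rangle=0$. The bounded sequence $\{(u^k,Tu^k)\}$ thus has exactly one weak cluster point, and so converges weakly to it. □

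*Remark 2.4.* The proof in [3] quotes five results from [2], uses the closedness of the graph of $\partial\varphi$, and ends with an $\varepsilon$-estimate that relies on strong convergence of a subsequence of $\{Tu^k\}$. Step 1 replaces all five quoted results. It needs no comparison of residuals at different parameters, no special form of the tolerance, and no summation of residuals. Step 2 reuses the same inequality, and Step 3 needs no estimate because the limit $\ell$ exists.

The individual devices have earlier sources. The vector $d^k$ and the bound $\langle d^k,e^k\rangle\ge\|e^k\|^2$ come from [2]. Errors are added to unsquared norms as in [5, 9], and the use of pairs $(u^k,Tu^k)$ follows [9]. The cancellation in (2.4) is the one that makes the separating functions of Eckstein and Svaiter [17] affine. The passage $t\downarrow0$ is Minty's device (cf. [18]), and Step 3 is Opial's argument [19]. Our contribution is to arrange them around (2.4) so that no auxiliary convergence or closedness theorem is needed.

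*Remark 2.5.* The brevity of the proof does not come from our setting being narrower than that of [12, 14]. Replace $T$ and $\partial\varphi$ by set-valued maximal monotone operators $A$ and $B$ whose sum has a zero, and replace $Tu^k$ by $a^k\in Au^k$. For $a\in Ay$ and $b\in Bv$, adding the two monotonicity inequalities gives

$$\langle b,v^k-v\rangle+\langle a,v^k-y\rangle+\langle a^k,y-v\rangle\le\rho_k^{-1}\big\langle e^k,\;v^k-v+\rho_k(a^k-a)\big\rangle.$$

If $w\in Ax$ and $-w\in Bx$, the left side vanishes for $y=v=x$ and $a=-b=w$. So Steps 1 and 3 apply with such pairs $(x,w)$ in place of $(x,Tx)$. In Step 2, the limit inequality becomes

$$\langle w-a,x-y\rangle+\langle-w-b,x-v\rangle\ge0.$$

By Minty's theorem [18], $I+A$ and $I+B$ are onto, so we may choose $y+a=x+w$ and $v+b=x-w$. The inequality then reads $-\|x-y\|^2-\|x-v\|^2\ge0$, whence $w\in Ax$ and $-w\in Bx$. Thus $\{u^k\}$ converges weakly to a zero of $A+B$.

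## 3. A Counterexample without Hemicontinuity

Hemicontinuity was used only to show that $w=Tx$ in Step 2. Without it, the iterates may converge to a point outside $S$.

*Example 3.1.* Let $H=\mathbb R^2$, $\varphi=0$, and $T(s,t)=(g(s,t),0)$, where

$$g(s,t)=\begin{cases}-1,&\text{if }s<0\text{ or }(s,t)=(0,0),\\ s,&\text{otherwise.}\end{cases}\tag{3.1}$$

Since $s<s'$ implies $g(s,t)\le g(s',t')$ for all $t,t'$, the operator $T$ is monotone. The solutions of (1.2) are the zeros of $T$, so $S=\{(0,t):t\ne0\}$.

With $\gamma=\rho_k=1$ and $\theta_k=0$, the iteration (2.3) is $(I+T)u^{k+1}=u^k$. From $u^0=(1,0)$ it produces $u^k=(2^{-k},0)$, whose limit $(0,0)$ is not in $S$.
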